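\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\NC}{\mathrm{NC}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\leak}{leak}

\title{Networks with a Deep Linear Head Trained with Weight Decay\\ Provably Reach Full Neural Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a trained classifier, the last-layer features of each class tend to concentrate at one point (NC1), and these points tend to be orthogonal (NC2) and aligned with the last weight matrix (NC3). For non-linear networks trained end-to-end on general data, existing analyses of gradient descent deliver only NC1. The other two properties have required unverified hypotheses on the point that training finds, such as near-optimality or stability under large learning rates. We remove these hypotheses for networks with a standard smooth activation that end with $D$ linear layers. Starting from any initialization at which unregularized gradient flow converges to an interpolator, gradient descent with small weight decay $\lambda$ attains NC1, NC2 and NC3 with errors $O(\lambda)$, $O(D^{-1}+\sqrt\lambda)$ and $O(D^{-2}+\lambda)$. The constants depend only on the data and the non-linear part of the architecture, and the rate $1/D$ is optimal. The proof treats depth as a real variable and shows that every relevant stationary point has squared norm within an additive constant of the minimum. For orthogonally initialized heads, a Lyapunov argument gives the same rates with explicit constants and training time, and with a weight decay independent of the depth.
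\end{abstract}

\section{Introduction}

\citet{papyan} observed that long training drives the penultimate layer of a classifier towards a simple configuration, which they called \emph{neural collapse} (NC). Features with the same label coincide (NC1), the class means form an orthogonal or simplex frame (NC2), and they are parallel to the rows of the classifier (NC3). Most explanations treat the features as free variables, so that the data and the earlier layers play no role.

\citet{jswm} gave an end-to-end explanation for networks made of a non-linear backbone and a head of $D\ge2$ linear layers. Their main result (Theorem 4.4 there) is that gradient descent (GD) with weight decay produces NC1, provided the network has a wide first layer, a pyramidal shape and a suitable initialization. They also show that NC2 and NC3 would follow for large $D$ if the condition number of the product of the linear layers were bounded independently of $D$. They obtain such bounds near global minimizers and under an edge-of-stability hypothesis, but GD is not known to satisfy either condition. The obstacle is that weight decay eventually moves the parameters far from their initialization, where the usual convergence arguments give no information and GD may stop at a poor stationary point.

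We show that, as far as collapse is concerned, no stationary point that GD can reach in this way is poor. Our contributions are the following.
\begin{itemize}[leftmargin=6mm]
\item We bound the conditioning of the head, uniformly in its depth, at \emph{all} stationary points that fit the data, including saddles and spurious local minima (Theorem \ref{thm:stat}).
\item We deduce that GD with small weight decay produces NC1, NC2 and NC3 whenever unregularized gradient flow from the same initialization converges to an interpolator (Theorem \ref{thm:main}). For deep heads, this hypothesis follows from those of \citet{jswm} (Proposition \ref{prop:pyr}). To our knowledge, this is the first proof of all three properties for end-to-end gradient training of non-linear networks without a structural assumption linking inputs and labels.
\item We give a dataset on which the NC2 error of every nearly interpolating stationary point is at least of order $1/D$ (Proposition \ref{prop:lower}). Hence a deep head is necessary, and our rate is sharp.
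\item For a scaled orthogonal head and any backbone initialization with linearly independent features, we prove the same rates with explicit constants (Theorem \ref{thm:explicit}). This covers a regime where the collapsed solution has a larger regularized loss than the zero network, so that no argument based on global optimality applies.
\end{itemize}

\section{Related Work}

\paragraph{Neural collapse.} With unconstrained features \citep{mixon}, collapse is globally optimal and the landscape is benign \citep{zhu,zhou}, and optimality persists when linear layers are added \citep{dang}. Among results that account for the data, the closest to ours is \citet{jswm}. We adopt their model and metrics, and our Lemmas \ref{lem:metrics} and \ref{lem:balanced} are variants of their Theorem 3.1 and Proposition 5.1. Later, \citet{wu} proved NC1 at approximately stationary points with small loss, and along gradient flow, for a three-layer mean-field network. \citet{sukenik} proved all three properties for deep ResNets and transformers, but at global optima. \citet{min} proved collapse under gradient flow for two-layer ReLU networks, but on orthogonally separable data. For fully linear networks with structured inputs, \citet{wang} and \citet{gawade} quantify the decay of NC1 across layers.

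\paragraph{Implicit bias.} Gradient flow conserves the imbalance between consecutive linear layers \citep{arora}, and weight decay makes it vanish. On balanced layers, weight decay equals a Schatten quasi-norm of the product \citep{dai}. The expansion of the \emph{minimal} parameter norm as rank times depth plus a bounded correction is studied by \citet{jacot}. We prove a bound of this form for non-minimal stationary points. The separation of training into a fitting phase and a slow norm-decreasing phase appears in \citet{jswm} and in \citet{boursier}, who also assume convergence of the unregularized flow. O-minimality was used by \citet{ji} to study a fixed network, whereas we use it to compare networks of different depths. The initialization in Section \ref{sec:explicit} is a rescaled, orthogonal form of the one of \citet{zas}. The low-dimensional spectral structure of orthogonally initialized linear networks was described by \citet{yaras}.

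\section{Stationarity and Interpolation Imply Full Neural Collapse}

\paragraph{Notation and problem setup.} We write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of $A$ and $A^+$ for its pseudoinverse. If $A$ has rank $K$, then $\kappa(A)=s_1(A)/s_K(A)$. Norms without a subscript are Euclidean or Frobenius norms.

The inputs are the columns of $X\in\RR^{n_0\times N}$. Their one-hot labels are the columns of $Y\in\RR^{K\times N}$, with $K\ge2$ non-empty classes of arbitrary sizes. The network has $L_1\ge1$ non-linear layers and $D\ge2$ linear layers ($D$ is called $L_2$ by \citealp{jswm}). With $L=L_1+D$, $W_\ell\in\RR^{n_\ell\times n_{\ell-1}}$ and $n_L=K$, it computes
\[
Z_0=X,\qquad Z_\ell=\sigma(W_\ell Z_{\ell-1})\quad(\ell\le L_1),\qquad Z_\ell=W_\ell Z_{\ell-1}\quad(\ell>L_1).
\]
Let $\theta$ collect all weights, and let $w$ collect those of the first $L_1$ layers, the \emph{backbone}. Set
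\[
H=H(w)=Z_{L_1},\qquad V_j=W_{L_1+j},\qquad V_{i:j}=V_i\cdots V_j,\qquad A=V_{D:1},\qquad R=AH-Y.
\]
We call $\theta$ \emph{balanced} if $\Delta_j:=V_{j+1}^\top V_{j+1}-V_jV_j^\top$ vanishes for $1\le j<D$. The loss and its rescaled version are
\[
C_\lambda(\theta)=\tfrac12\norm{R}^2+\tfrac\lambda2\norm{\theta}^2,\qquad E(\theta)=\tfrac2\lambda C_\lambda(\theta)=\norm{R}^2/\lambda+\norm{\theta}^2.
\]
GD is the iteration $\theta_{k+1}=\theta_k-\eta\nabla C_\lambda(\theta_k)$, and gradient flow is $\dot\theta=-\nabla C_\lambda(\theta)$. A constant is \emph{structural} if it depends only on $X,Y,\sigma$ and $n_1,\dots,n_{L_1}$. It is thus independent of $D$, the widths of the head, $\theta_0$, $\lambda$ and $\eta$.

Let $z_{ci}$ be the column of $Z_{L-1}$ for sample $i$ of class $c$. Let $\mu_c$ be the class means, $\mu_G$ the global mean, and $\bar Z=[\mu_1,\dots,\mu_K]$. The three metrics are
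\[
\NC1=\frac{\frac1N\sum_{c,i}\norm{z_{ci}-\mu_c}^2}{\frac1K\sum_c\norm{\mu_c-\mu_G}^2},\qquad \NC2=\kappa(\bar Z),\qquad \NC3=\frac1N\sum_{c,i}\cos\big(z_{ci},(W_L)_{c:}\big),
\]
with ideal values $0$, $1$ and $1$. We say that $\theta$ is \emph{$(q,\epsilon)$-collapsed} if $\rank W_L=K$ and
\[
\kappa(W_L)\le q,\qquad \norm{R}\le\epsilon,\qquad \leak(\theta):=\norm{W_L}_{op}\norm{(I-W_L^+W_L)Z_{L-1}}\le\epsilon .
\]

\begin{lemma}\label{lem:metrics}
If $\theta$ is $(q,\epsilon)$-collapsed and $\epsilon\le1/2$, then
\[
\NC1\le\frac{16q^2\epsilon^2}{N},\qquad \NC2\le q(1+5\epsilon),\qquad \NC3\ge1-(q-1)^2-\frac{8q^2\epsilon^2}{N}.
\]
\end{lemma}

The first of the next two assumptions is in force throughout the paper.

\begin{assumption}[Regular activation]\label{ass:reg}
$\sigma$ is differentiable, $\sigma'$ is locally Lipschitz, and $\sigma$ grows at most polynomially.
\end{assumption}

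\begin{assumption}[Tame activation]\label{ass:tame}
$\sigma$ is definable in an o-minimal expansion of $(\RR,+,\cdot,\exp)$.
\end{assumption}

Assumption \ref{ass:tame} excludes infinite oscillation. It holds for any function given by a finite formula in arithmetic operations, case distinctions, $\exp$, $\log$ and $\mathrm{erf}$ \citep{speissegger}. Thus tanh, softplus, SiLU and GELU satisfy both assumptions, and so does the Gaussian-smoothed leaky ReLU of \citet{jswm}. By polynomial growth, the structural constant
\begin{equation}\label{eq:Gamma}
\Gamma=\max\Big\{0,\ \sup_w\Big(2K\log\big(2\norm{H(w)}_{op}\big)-\tfrac14\norm{w}^2\Big)\Big\}
\end{equation}
is finite. For instance, if $|\sigma(x)|\le|x|$, then $\norm{H}\le\norm{X}_{op}(\norm{w}^2/L_1)^{L_1/2}$, which gives $\Gamma\le 2K\log\max\{1,2\norm{X}_{op}\}+KL_1\log(4K)$.

\begin{theorem}\label{thm:stat}
Let Assumption \ref{ass:tame} hold.
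\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item For each $\xi>0$ there is a constant $C_\xi$, structural apart from its dependence on $\xi$, with the following property. For all $D\ge2$ and $\lambda>0$, every stationary point of $C_\lambda$ with $\epsilon:=\norm{R}\le1/2$ satisfies
\[
\norm{\theta}^2\le KD+C_\xi+\xi/\lambda
\]
and is $\big(\exp\frac{C_\xi+\Gamma+\xi/\lambda}{2D},\,\epsilon\big)$-collapsed.
\item There is a structural constant $C_*\ge0$ with the following property. For all $D\ge2$ and $B>0$ there is $\lambda_*>0$ such that, for $0<\lambda<\lambda_*$, every stationary point of $C_\lambda$ with $E(\theta)\le B$ satisfies
\[
E(\theta)\le KD+C_*
\]
and is $\big(\exp\frac{C_*+\Gamma}{2D},\,\sqrt{(C_*+\Gamma)\lambda}\big)$-collapsed.
\end{enumerate}
\end{theorem}

For fixed $\lambda$, part (i) gives $\kappa(W_L)=1+O(1/D)$ at all stationary points that fit the data. Since $\xi$ is arbitrary, it also gives $\kappa(W_L)\to1$ whenever $D\to\infty$ with $\lambda D$ bounded below. Part (ii) describes a gap among the critical values as $\lambda\to0$: a bound on $E$ by any number $B$, however large, improves itself to $KD+C_*$. No balanced network that fits the data has $E$ below $KD-\Gamma$ (Lemma \ref{lem:balanced}), so this is optimal up to the additive constant. Complete proofs of all results are in Appendix \ref{app:proofs}.

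\paragraph{Proof sketch.} A stationary point is balanced, and it yields a critical point $(w,A)$ of
\[
\frac1\lambda\norm{AH(w)-Y}^2+\norm{w}^2+\tau\sum_{i=1}^Ks_i(A)^{2/\tau}
\]
at $\tau=D$. The domain of this function does not depend on the depth, and $\tau$ may be any real number at least $1$. The derivative in $\tau$ is $\sum_ix_i(1-\log x_i)\le K$, where $x_i=s_i(A)^{2/\tau}$. Along a differentiable branch of critical points, the critical value therefore grows by at most $K$ per unit of depth. It could still happen that new and ever worse branches appear as $\tau$ grows. O-minimality rules this out, because it allows only finitely many branches. Finally, a balanced network that fits the data has $\norm{\theta}^2\ge KD+2D\log\kappa(W_L)-\Gamma$.

\section{Gradient Descent Leads to NC1, NC2 and NC3}

Our only requirement on the widths and the initialization is that training without weight decay succeeds.

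\begin{assumption}[Interpolating initialization]\label{ass:init}
The gradient flow of $C_0$ started at $\theta_0$ converges to a point $\theta_*$ with $C_0(\theta_*)=0$.
\end{assumption}

We do not assume a convergence rate, a non-degenerate tangent kernel, or that $\theta_*$ is close to $\theta_0$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:tame} hold. There is a structural constant $C$ such that, for every $D\ge2$, all widths of the head and every $\theta_0$ satisfying Assumption \ref{ass:init}, there are $\lambda_0,\eta_0>0$ with the following property. If $0<\lambda<\lambda_0$ and $0<\eta<\eta_0$, then for all sufficiently large $k$ the GD iterate $\theta_k$ satisfies
\begin{equation}\label{eq:main}
\NC1\le C\lambda,\qquad \NC2\le1+C\Big(\frac1D+\sqrt\lambda\Big),\qquad \NC3\ge1-C\Big(\frac1{D^2}+\lambda\Big).
\end{equation}
\end{theorem}

To compare with earlier work, we verify Assumption \ref{ass:init} for wide pyramidal networks, using the gradient bound of \citet{nguyen}.

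\begin{prop}\label{prop:pyr}
Let $n_1\ge N$, $n_2\ge\cdots\ge n_L$ and $\sigma'\in[\gamma,1]$ with $0<\gamma<1$. At $\theta_0$, put $\alpha_1=s_N(Z_1)$ and $\alpha_\ell=s_{n_\ell}(W_\ell)$ for $\ell\ge3$. Let $\alpha=(\min_{\ell\ne2}\alpha_\ell)\prod_{\ell\ne2}\alpha_\ell$ and $b=\max\{1,\norm{X}_{op}\}$. Then Assumption \ref{ass:init} holds if
\begin{equation}\label{eq:pyr}
\alpha>4b\,\gamma^{1-L_1}\sqrt{2L\,C_0(\theta_0)}.
\end{equation}
\end{prop}

\citet[Assumptions 4.1--4.3]{jswm} impose these conditions on the widths and on $\sigma'$, and they require $\alpha\ge8\gamma\sqrt{(2/\gamma)^LC_0(\theta_0)}$. Apart from the trivial case $C_0(\theta_0)=0$, this implies \eqref{eq:pyr} once $2\gamma^{2L_1}(2/\gamma)^L>b^2L$, which holds when $D$ exceeds a structural constant. For tame activations and deep heads, Theorem \ref{thm:main} therefore adds NC2 and NC3 to their conclusion, for the same networks and initializations. It also frees the NC1 bound from its dependence on depth and initialization: theirs involves powers of a quantity of size at least $(6\norm{\theta_0})^{L-1}\norm{X}_{op}$.

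In one respect our statement is weaker. Their thresholds on $\lambda$, $\eta$ and $k$ are explicit, while our proof gives no formula for these thresholds or for $C$. Section \ref{sec:explicit} gives explicit constants for a particular initialization of the head.

\paragraph{Proof sketch.} For small $\lambda$ and $\eta$, GD follows the unregularized flow into a neighborhood of $\theta_*$. There, the Kurdyka--{\L}ojasiewicz inequality keeps it from leaving before $C_0=O(\lambda)$. At that moment $E\le B$, for a number $B$ that may be huge but does not depend on $\lambda$. We need not track the trajectory any further. Its accumulation points are stationary and satisfy $E\le B$, so Theorem \ref{thm:stat}(ii) applies to all of them.

\medskip
The term $1/D$ in \eqref{eq:main} cannot be improved, even by choosing the best stationary point.

\begin{prop}\label{prop:lower}
Let $L_1=1$, $\sigma(0)=0$ and $\sigma'\in[\gamma,1]$ with $\gamma>0$. Take classes of equal size and pairwise orthogonal inputs, of norm $\gamma/5$ in the first class and of norm $1$ in the others. There is $\epsilon_0=\epsilon_0(N,\gamma)>0$ such that, for all $D\ge2$, all widths and all $\lambda>0$, every stationary point with $\epsilon:=\norm{R}\le\epsilon_0$ satisfies
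\[
\NC2\ge2^{1/D}(1-2\epsilon).
\]
\end{prop}

Proposition \ref{prop:pyr} applies to these data: take $W_2=0$ and the other layers large, with $\alpha>0$. The accumulation points in Theorem \ref{thm:main} have $\epsilon=O(\sqrt\lambda)$. For small $\lambda$, they thus have $\NC2-1=\Theta(1/D)$.

\section{Orthogonal Initialization Gives Explicit Guarantees}\label{sec:explicit}

We now control the whole trajectory. The argument does not use Assumptions \ref{ass:tame} and \ref{ass:init}.

\begin{assumption}[Orthogonal head]\label{ass:orth}
The widths satisfy $n_{L_1}=\cdots=n_{L-1}=n\ge N$. At initialization, $H(w_0)$ has rank $N$, $V_D=0$, and $V_j=D^{1/(2D-2)}O_j$ for $j<D$, with $O_j$ orthogonal.
\end{assumption}

The gain $D^{1/(2D-2)}$ tends to $1$, and there is no condition on the scale of $w_0$. If $\sigma$ is analytic and $H(w)$ has rank $N$ for one $w$, then it has rank $N$ for almost every $w$, because its minors are analytic. Fix $\nu>0$ and $r\in(0,1]$ such that $s_N(H(w))\ge\nu$ whenever $\norm{w-w_0}\le r$, and define
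\[
Q=(\norm{w_0}+1)^2,\qquad M_1=1+Q+36N/\nu^2,\qquad M=4M_1+2\Gamma .
\]
None of these numbers depends on $D$ or $\lambda$.

\begin{theorem}\label{thm:explicit}
Let Assumption \ref{ass:orth} hold, and suppose that
\begin{equation}\label{eq:hyper}
D>\max\Big\{2M,\frac{36N}{\nu^2r^2}\Big\},\qquad 0<\lambda\le\min\Big\{\frac1{16M},\frac{\nu^2}{16(Q+4n)}\Big\},\qquad 8\lambda\log\frac N\lambda<\nu^2 .
\end{equation}
Then gradient flow on $C_\lambda$ is $(1+M/D,\sqrt{M\lambda})$-collapsed at every time
\[
t\ge T:=\frac1\lambda\Big(1+\frac{\log(N/\lambda)}{D}\Big).
\]
For every sufficiently small $\eta$, GD is $(1+2M/D,\sqrt{2M\lambda})$-collapsed at every step $k\ge T/\eta$.
\end{theorem}

By Lemma \ref{lem:metrics}, this gives \eqref{eq:main} with explicit constants. The admissible range of $\lambda$ does not shrink with the depth. If $KD>\Gamma+N/\lambda$, Lemma \ref{lem:balanced} shows that the accumulation points of the flow have $C_\lambda\ge\frac\lambda2(KD-\Gamma)>C_\lambda(0)$. Training then reaches full collapse at points that are not globally optimal.

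\paragraph{Proof sketch.} The data are fitted in time $O(\log(N/\lambda)/D)$, while the parameters move by $O(D^{-1/2})$. At that time $\norm{\theta}^2$ is about $nD$, far above the target $KD$, so monotonicity of the loss is not enough. However, the only non-zero imbalance is $\Delta_{D-1}=-\delta I$, and $\delta$ decays at the prescribed rate $2\lambda$. This forces the weights to move, and hence forces the loss to decrease at a definite speed. The resulting differential inequality says exactly that
\begin{equation}\label{eq:lyap}
\Psi=\log y+(D-1)\log(y+\delta),\qquad\text{where}\quad y=\frac{E-(D-1)n\delta}{KD},
\end{equation}
is non-increasing. After the fitting phase $\Psi=O(1)$, and this confines the eigenvalues of $W_LW_L^\top$ to an interval of length $O(1/D)$ at all later times.

\appendix
\section{Deferred Proofs}\label{app:proofs}

The proofs use Lemmas \ref{lem:head}--\ref{lem:descent} and the standard facts (O1)--(O5), all stated in Appendix \ref{app:tech}.

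\subsection{Proof of Lemma \ref{lem:metrics}}

Rescaling $(W_L,Z_{L-1})$ to $(W,Z)=(W_L/\norm{W_L}_{op},\norm{W_L}_{op}Z_{L-1})$ preserves the metrics. The $K$ singular values of $W^+$ lie in $[1,q]$. We have $Z=W^+Y+\mathcal E$ with $\mathcal E=W^+R+(I-W^+W)Z$. The two summands of $\mathcal E$ are orthogonal, so $\norm{\mathcal E}^2\le2q^2\epsilon^2$.

\textbf{NC2:} We have $\bar Z=ZY^+$, $YY^+=I$ and $\norm{Y^+}_{op}\le1$. From $W\bar Z=I+RY^+$ we get $s_K(\bar Z)\ge1-\epsilon$. From $\bar Z=W^++\mathcal EY^+$ we get $s_1(\bar Z)\le q(1+\sqrt2\epsilon)$. For $\epsilon\le1/2$, the ratio is at most $q(1+5\epsilon)$.

\textbf{NC1:} A mean minimizes the sum of squared distances. Hence the numerator is at most $\norm{\mathcal E}^2/N$, and the denominator is at least
\[
\tfrac1K\norm{\bar Z(I-\tfrac1K\mathbf 1\mathbf 1^\top)}^2\ge(1-\epsilon)^2\tfrac{K-1}{K}\ge\tfrac18 .
\]

\textbf{NC3:} Let $p=W^+e_c$ and $u=W^\top e_c$, and let a hat denote normalization to unit length. We have $\langle p,u\rangle=1$. The Kantorovich inequality for $S=WW^\top$ gives $\norm{p}^2\norm{u}^2=(S^{-1})_{cc}S_{cc}\le(1+q^2)^2/(4q^2)$. Thus $\norm{\hat p-\hat u}^2\le2-4q/(1+q^2)\le(q-1)^2$. A column $z=p+\mathcal E_{:i}$ of class $c$ is non-zero, as $\norm{Wz-e_c}\le1/2$. Since $\norm{p}\ge1$, it satisfies $\norm{\hat z-\hat p}\le2\norm{\mathcal E_{:i}}$. Therefore
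\[
1-\cos(z,u)=\tfrac12\norm{\hat z-\hat u}^2\le4\norm{\mathcal E_{:i}}^2+(q-1)^2,
\]
and we average over the samples. \qed

\subsection{Proof of Theorem \ref{thm:stat}}

\textbf{Reduction to a fixed space.} Let $\mathcal U$ be the open set of pairs $u=(w,A)$ with $A\in\RR^{K\times n_{L_1}}$ of rank $K$. For real $\tau\ge1$, define
\[
\rho(u)=\norm{AH(w)-Y}^2,\qquad \Omega(\tau,u)=\norm{w}^2+\tau\tr\big[(AA^\top)^{1/\tau}\big],\qquad F_{\tau,\lambda}=\rho/\lambda+\Omega(\tau,\cdot).
\]
These functions are jointly $C^1$, because $AA^\top$ is positive definite. They are jointly definable, because singular values are semialgebraic and $\sigma$ and $\exp$ are definable. They involve only the data and the backbone architecture, so constants derived from them are structural. With $x_i=s_i(A)^{2/\tau}$,
\begin{equation}\label{eq:dtau}
\partial_\tau\Omega=\sum_{i=1}^Kx_i(1-\log x_i)\le K,
\end{equation}
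since $x(1-\log x)\le1$ for $x>0$.

Let $\theta$ be a stationary point of $C_\lambda$ with $\norm{R}\le1/2$. By Lemmas \ref{lem:head} and \ref{lem:balanced}, it is balanced, $u=(w,A)$ lies in $\mathcal U$, and
\begin{equation}\label{eq:reduce}
\norm{\theta}^2=\Omega(D,u),\qquad E(\theta)=F_{D,\lambda}(u).
\end{equation}
Moreover, $u$ is a critical point of $F_{D,\lambda}$. Indeed, $\nabla_wF_{D,\lambda}=\nabla_wE=0$. Stationarity in $V_1$ reads $V_{D:2}^\top RH^\top+\lambda V_1=0$. Multiply on the left by $V_{D:2}$, and use $V_{D:2}V_{D:2}^\top=(V_DV_D^\top)^{D-1}=(AA^\top)^{1-1/D}$. This gives
\[
\tfrac12\nabla_AF_{D,\lambda}=RH^\top/\lambda+(AA^\top)^{1/D-1}A=0 .
\]
It suffices to prove the two displayed bounds in the theorem, as the claims on collapse then follow from Lemma \ref{lem:balanced}.

\textbf{Part (i).} Write $t=1/\lambda$, and consider the definable set and function
\[
\mathcal S=\{(\tau,t,u):\tau\ge1,\ t>0,\ u\in\mathcal U,\ \rho(u)\le\tfrac14,\ t\nabla\rho(u)+\nabla_u\Omega(\tau,u)=0\},\qquad G=\Omega-K\tau-\xi t .
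\]
We claim that $G$ cannot tend to $+\infty$ as $s\to\infty$ along a definable curve $s\mapsto(\tau(s),t(s),u(s))\in\mathcal S$ on which $\tau$ is non-decreasing. By (O2), there is $s_0$ such that on $[s_0,\infty)$ the curve is $C^1$ and both $t$ and $\rho$ are monotone. Since $\rho$ is bounded, we can enlarge $s_0$ so that $\int_{s_0}^\infty|\rho'|\le\xi$. The definition of $\mathcal S$ and \eqref{eq:dtau} give
\[
\frac{d\Omega}{ds}=\tau'\,\partial_\tau\Omega-t\rho'\le K\tau'+t|\rho'|.
\]
Integrating, $\Omega(s)-K\tau(s)\le\Omega(s_0)-K\tau(s_0)+\xi\max\{t(s_0),t(s)\}$. Hence $G(s)\le\Omega(s_0)-K\tau(s_0)+\xi t(s_0)$, which proves the claim.

For each $\tau$ whose fiber in $\mathcal S$ is non-empty, let $g(\tau)$ be the supremum of $G$ on that fiber. If $g(\tau)=\infty$, then (O3) gives a definable curve with constant $\tau$ and $G(s)>s$, contradicting the claim. So $g$ is a real-valued definable function. Suppose it is unbounded above on the integers in its domain. Then its domain contains a half-line, and $g(\tau)\to\infty$ by (O2). Now (O3) gives a definable curve with $\tau(s)=s$ and $G(s)>g(s)-1$, again contradicting the claim. Thus $g\le C_\xi$ on the integers for some $C_\xi$, and \eqref{eq:reduce} proves (i).

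\textbf{Part (ii).} Let $\mathcal V$ be the definable set of triples $(\tau,\lambda,v)$ such that $\tau\ge1$, $\lambda>0$ and $v$ is a critical value of $F_{\tau,\lambda}$ on $\mathcal U$. By (O4), the critical set of $F_{\tau,\lambda}$ is a finite union of connected $C^1$ manifolds, and $F_{\tau,\lambda}$ is constant on each of them. So $\mathcal V$ has a finite fiber over each $(\tau,\lambda)$.

Take a $C^1$ cell decomposition of $\RR^3$ compatible with $\mathcal V$ and $\{\lambda>0\}$. In the induced decomposition of the $(\tau,\lambda)$-plane, consider the band immediately above $\lambda=0$ over the rightmost interval. It has the form
\[
U=\{(\tau,\lambda):\tau>\tau_0,\ 0<\lambda<h(\tau)\},
\]
where $h$ is continuous and positive, or $h\equiv\infty$. Since the fibers are finite, the part of $\mathcal V$ above $U$ consists of the graphs of finitely many definable $C^1$ functions $v_1,\dots,v_m:U\to[0,\infty)$.

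By (O3), choose definably a critical point $u_j(\tau,\lambda)$ of $F_{\tau,\lambda}$ with value $v_j(\tau,\lambda)$. By (O4), $u_j$ is $C^1$ on a dense open subset of $U$. On that subset, criticality and \eqref{eq:dtau} give $\partial_\tau v_j=(\partial_\tau\Omega)(\tau,u_j)\le K$. By continuity, $\partial_\tau v_j\le K$ on all of $U$.

By (O2), the limit $\bar v_j(\tau)=\lim_{\lambda\downarrow0}v_j(\tau,\lambda)$ exists in $[0,\infty]$. If $\tau_0<\tau_1<\tau$, then $[\tau_1,\tau]\times\{\lambda\}\subset U$ for all small $\lambda$, and so
\[
\bar v_j(\tau)\le\bar v_j(\tau_1)+K(\tau-\tau_1).
\]
Thus either $\bar v_j\equiv\infty$, or $\bar v_j(\tau)-K\tau$ is bounded above for large $\tau$. As there are finitely many $j$, we obtain $D_*$ and $C_*\ge0$ such that, for every integer $D\ge D_*$,
\begin{equation}\label{eq:gap}
\text{as $\lambda\downarrow0$, each branch of critical values of $F_{D,\lambda}$ tends to $\infty$ or to a limit at most $KD+C_*-1$.}
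\end{equation}
For each of the finitely many integers $2\le D<D_*$, apply (O4) and (O2) to the slice of $\mathcal V$ at $\tau=D$. Near $\lambda=0$, it also consists of finitely many branches with limits in $[0,\infty]$. After enlarging $C_*$, \eqref{eq:gap} therefore holds for all $D\ge2$.

Given $D$ and $B$, choose $\lambda_*\le1/(4B)$ so small that, for $\lambda<\lambda_*$, every critical value of $F_{D,\lambda}$ is either larger than $B$ or at most $KD+C_*$. A stationary point with $E\le B$ has $\norm{R}^2\le\lambda B\le1/4$. By the reduction, $E$ is then a critical value of $F_{D,\lambda}$, so $E\le KD+C_*$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{First phase.} We show that some iterate has $E\le B$, with $B$ independent of $\lambda$ and $\eta$. The argument is a perturbed form of the trapping argument of \citet{absil}.

Apply (O5) to $C_0$ at $\theta_*$. Choose $r>0$ so that the closed ball $\mathcal B$ of radius $2r$ around $\theta_*$ lies in the neighborhood given there, and so that $C_0(\mathcal B)$ lies in the domain of $\varphi$. Let $b=\norm{\theta_*}+2r$, and let $\beta>0$ be a Lipschitz constant of $\nabla C_0$ on $\mathcal B$. By Assumption \ref{ass:init}, at some finite time $t_0$ the unregularized flow satisfies the open condition
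\begin{equation}\label{eq:trap}
\norm{\theta-\theta_*}+6\varphi(C_0(\theta))<r.
\end{equation}
Since $\nabla C_0$ is locally Lipschitz, the discrete Gr\"onwall inequality shows that GD on $C_\lambda$ stays within $O(\eta+\lambda)$ of this flow up to time $t_0$. For all small $\lambda$ and $\eta$, \eqref{eq:trap} therefore holds at step $k_0=\lfloor t_0/\eta\rfloor$. We also require $\eta\le2/(9\beta)$ and $\frac32\eta\max_{\mathcal B}\norm{\nabla C_0}\le r$.

Write $g_k=\norm{\nabla C_0(\theta_k)}$ and $c_k=C_0(\theta_k)$. Suppose that $\norm{\theta_k-\theta_*}<r$ and $g_k\ge2\lambda b$. Then $c_k>0$ and $\lambda\norm{\theta_k}\le g_k/2$. Consequently $\norm{\theta_{k+1}-\theta_k}\le\frac32\eta g_k\le r$, and
\[
c_{k+1}\le c_k-\tfrac12\eta g_k^2+\tfrac98\beta\eta^2g_k^2\le c_k-\tfrac14\eta g_k^2 .
\]
By the concavity of $\varphi$ and (O5),
\[
\varphi(c_k)-\varphi(c_{k+1})\ge\tfrac14\eta\varphi'(c_k)g_k^2\ge\tfrac14\eta g_k\ge\tfrac16\norm{\theta_{k+1}-\theta_k}.
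\]
Let $k_1$ be the first index $k\ge k_0$ with $g_k<2\lambda b$. Summing the last inequality and using \eqref{eq:trap}, we get by induction that $\norm{\theta_k-\theta_*}<r$ for $k_0\le k\le k_1$. The index $k_1$ is finite, since each earlier step decreases $c_k$ by at least $\eta\lambda^2b^2$. If $c_{k_1}>0$, concavity gives $c_{k_1}\varphi'(c_{k_1})\le\varphi(c_{k_1})$, and so
\[
c_{k_1}\le\varphi(c_{k_1})\,g_{k_1}\le\tfrac r6\cdot2\lambda b\le\tfrac16\lambda b^2 .
\]
In all cases, $E(\theta_{k_1})\le B:=2b^2$.

\textbf{Second phase.} Let $C_1=C_*+\Gamma+1$. Require in addition that $\lambda<\min\{\lambda_*,1/(4C_1)\}$ and $\eta\le\eta_B$, with $\lambda_*$ from Theorem \ref{thm:stat}(ii) and $\eta_B$ from Lemma \ref{lem:descent}. By that lemma, the iterates after $k_1$ stay in the compact set $\{E\le B\}$, and $\nabla C_\lambda(\theta_k)\to0$. Every accumulation point is thus stationary with $E\le B$. By Theorem \ref{thm:stat}(ii), it lies in the open set
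\[
\big\{\rank W_L=K,\quad \kappa(W_L)<e^{C_1/D},\quad \max\{\norm{R},\leak\}<\sqrt{C_1\lambda}\big\}.
\]
By compactness, all but finitely many iterates lie in this set. Since $e^{C_1/D}-1\le C_1e^{C_1}/D$, Lemma \ref{lem:metrics} gives \eqref{eq:main} with $C$ depending only on $C_1$. \qed

\subsection{Proof of Proposition \ref{prop:pyr}}

Let $m=\min_{\ell\ne2}\alpha_\ell$ and $r=m/(2b\sqrt L)$. We have $\nabla_{W_2}C_0=PZ_1^\top$, where $P_{:i}=J_{2,i}W_3^\top J_{3,i}\cdots W_L^\top R_{:i}$. Here $J_{\ell,i}$ is diagonal with entries in $[\gamma,1]$ for $\ell\le L_1$, and it is the identity otherwise. By the conditions on the widths,
\[
\norm{\nabla C_0}\ge\gamma^{L_1-1}s_N(Z_1)\prod_{\ell\ge3}s_{n_\ell}(W_\ell)\,\norm{R}.
\]
Suppose $\norm{\theta-\theta_0}\le r$, and let $d_\ell$ be the distance of $W_\ell$ from its initial value. By Weyl's inequality, the singular value of layer $\ell$ above is at least $\alpha_\ell(1-bd_\ell/m)$. Also $\sum_\ell bd_\ell/m\le b\sqrt Lr/m=1/2$. Hence $\norm{\nabla C_0}\ge\nu\norm{R}$, where $\nu=\frac12\gamma^{L_1-1}\prod_{\ell\ne2}\alpha_\ell$. While the flow is in this ball and $R\neq0$,
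\[
\tfrac{d}{dt}\norm{R}=-\norm{\nabla C_0}^2/\norm{R}\le-\nu\norm{\dot\theta}\le-\nu^2\norm{R}.
\]
Its length is thus at most $\sqrt{2C_0(\theta_0)}/\nu$, which is less than $r$ by \eqref{eq:pyr}. So the flow never leaves the ball, it converges, and $R\to0$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

Take $\epsilon_0\le1/2$, so that $\rank A=K$. Let $x_i$, $z_i$ and $u_i$ be the columns of $X$, $Z_L$ and $-R/\lambda$. Stationarity in $W_1$ and orthogonality of the inputs give $W_1x_i=\norm{x_i}^2J_iA^\top u_i$, where $J_i=\mathrm{diag}(\sigma'(W_1x_i))$. Since $\sigma(0)=0$, we also have $\sigma(W_1x_i)=J_i'W_1x_i$ for a diagonal $J_i'$ with entries in $[\gamma,1]$. Hence
\[
z_i=\norm{x_i}^2AJ_i'J_iA^\top u_i .
\]
Suppose that $\kappa(A)\le2$. Then $P_i=s_1(A)^2(AJ_i'J_iA^\top)^{-1}$ is symmetric, with spectrum in $[1,4/\gamma^2]$. Stationarity in $W_L$ gives $W_LW_L^\top=\sum_iu_iz_i^\top$, so
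\[
S:=s_1(A)^2W_LW_L^\top=\sum_i\norm{x_i}^{-2}P_iz_iz_i^\top .
\]
Replacing each $z_i$ by its label changes $S$ by $O(\epsilon)$, with a constant depending only on $N$ and $\gamma$. Therefore
\[
S_{11}\ge\frac{25N}{K\gamma^2}-O(\epsilon),\qquad 0<S_{22}\le\frac{4N}{K\gamma^2}+O(\epsilon).
\]
For small $\epsilon_0$, this gives $\kappa(W_L)^2\ge S_{11}/S_{22}>4$. This contradicts $\kappa(W_L)=\kappa(A)^{1/D}\le2$. We conclude that $\kappa(A)>2$, that is, $\kappa(W_L)>2^{1/D}$.

By Lemma \ref{lem:balanced}, $\leak(\theta)=0$, so $\bar Z=W_L^+(I+RY^+)$. It follows that $\kappa(\bar Z)\ge\kappa(W_L)\frac{1-\epsilon}{1+\epsilon}\ge2^{1/D}(1-2\epsilon)$. \qed

\subsection{Proof of Theorem \ref{thm:explicit}}

The flow exists for all times because $C_\lambda$ is coercive. Note that $M_1\ge2$ and $D>8M_1\ge16$.

\textbf{Spectrum of the head.} Let $\delta_0=D^{1/(D-1)}\in(1,3/2]$ and $\delta=\delta(t)=\delta_0e^{-2\lambda t}$. By Lemma \ref{lem:head}, at all times $\Delta_j=0$ for $j\le D-2$ and $V_{D-1}V_{D-1}^\top=V_D^\top V_D+\delta I$. Let $x_1\ge\cdots\ge x_K$ be the eigenvalues of $V_DV_D^\top$. Each $V_j$ with $j<D$ then has squared singular values $x_1+\delta,\dots,x_K+\delta$, followed by $n-K$ copies of $\delta$. Moreover,
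\begin{equation}\label{eq:spec}
V_{D-1:1}V_{D-1:1}^\top=(V_D^\top V_D+\delta I)^{D-1},\qquad s_i(A)^2=f(x_i),\quad\text{where } f(x)=x(x+\delta)^{D-1}.
\end{equation}
The quantities in \eqref{eq:lyap} are therefore $\Psi=\log f(y)$ and
\begin{equation}\label{eq:y}
KDy=\norm{R}^2/\lambda+\norm{w}^2+D\textstyle\sum_ix_i .
\end{equation}
We have $y>0$, because $R$ and $V_D$ cannot both vanish.

\textbf{$\Psi$ is non-increasing.} Put $a=\norm{V_D}$, $b=\sqrt{a^2+K\delta}$ and $c=\sqrt{(n-K)\delta}$. These functions are locally Lipschitz in $t$. For $j<D$, $b$ is the Euclidean norm of the first $K$ singular values of $V_j$, and $c$ is that of the remaining ones. By Mirsky's inequality, the vector of singular values is a $1$-Lipschitz function of a matrix in Frobenius norm. Hence, for almost every $t$,
\[
\norm{\dot\theta}^2\ge\dot a^2+(D-1)(\dot b^2+\dot c^2).
\]
Here $\dot c^2=\lambda^2(n-K)\delta$ and $b\dot b-a\dot a=-\lambda K\delta$. By Cauchy--Schwarz,
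\[
\lambda^2K^2\delta^2\le\big(\dot a^2+(D-1)\dot b^2\big)\Big(a^2+\frac{b^2}{D-1}\Big)=\big(\dot a^2+(D-1)\dot b^2\big)\frac{Da^2+K\delta}{D-1}.
\]
Since $a^2\le Ky$ by \eqref{eq:y}, we obtain
\[
\norm{\dot\theta}^2\ge\lambda^2(D-1)\Big((n-K)\delta+\frac{K\delta^2}{Dy+\delta}\Big).
\]
Substituting this into $KD\dot y=-\frac2\lambda\norm{\dot\theta}^2+2\lambda(D-1)n\delta$ gives $\dot y\le2\lambda(D-1)\delta y/(Dy+\delta)$. Therefore
\[
\dot\Psi=\frac{Dy+\delta}{y(y+\delta)}\,\dot y-\frac{2\lambda(D-1)\delta}{y+\delta}\le0 .
\]

\textbf{Fitting phase.} Initially $\norm{R}^2=N>\lambda$. Let $t_1$ be the first time at which $\norm{R}^2=\lambda$, or $\norm{\theta-\theta_0}=r$, or $t=1/(2\lambda D)$. On $[0,t_1]$ we have $s_N(H)\ge\nu$, $\delta^{(D-1)/2}\ge\sqrt D/2$, and $\norm{\theta}^2\le(\sqrt Q+\sqrt{2nD})^2\le(Q+4n)D$. Using \eqref{eq:spec} and then \eqref{eq:hyper},
\[
\norm{\nabla C_0}\ge\norm{R(V_{D-1:1}H)^\top}\ge\tfrac12\nu\sqrt D\norm{R}\ge\tfrac12\nu\sqrt{D\lambda}\ge2\lambda\norm{\theta}.
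\]
It follows that $\frac d{dt}\norm{R}^2\le-\norm{\nabla C_0}^2$ and $\norm{\dot\theta}\le\frac32\norm{\nabla C_0}$. Consequently,
\[
\tfrac d{dt}\norm{R}^2\le-\tfrac14\nu^2D\norm{R}^2,\qquad \tfrac d{dt}\norm{R}\le-\tfrac16\nu\sqrt D\norm{\dot\theta}.
\]
Integrating and using \eqref{eq:hyper},
\[
t_1\le\frac{4\log(N/\lambda)}{\nu^2D}<\frac1{2\lambda D},\qquad \norm{\theta(t_1)-\theta_0}\le\frac{6\sqrt N}{\nu\sqrt D}<r .
\]
So $\norm{R(t_1)}^2=\lambda$. Since $V_D(0)=0$, we also have $D\sum_ix_i\le36N/\nu^2$ at $t_1$, and \eqref{eq:y} gives $KDy(t_1)\le M_1$. From $\delta_0^{D-1}=D$ and $\delta_0\ge1$ we get $\Psi\le\log(Dy)+Dy\le2Dy$. By monotonicity,
\begin{equation}\label{eq:Psi}
K\Psi(t)\le2M_1\qquad\text{for all }t\ge t_1 .
\end{equation}

\textbf{Bounds for all $t\ge t_1$.} First, $y+\delta\le2$. Otherwise $y>1/2$ and $\Psi>(D-2)\log2>M_1$, contradicting \eqref{eq:Psi}. Hence $(\log f)'(x)\ge D/(x+\delta)\ge D/2$ on $(0,y]$. As long as $\norm{R}\le1/2$, we have $0<x_K\le y$, and \eqref{eq:spec}, \eqref{eq:Psi} and \eqref{eq:sK} give
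\[
\tfrac12KD(y-x_K)\le K\log f(y)-K\log f(x_K)\le2M_1+\Gamma+\tfrac14\norm{w}^2 .
\]
By \eqref{eq:y}, this implies
\begin{equation}\label{eq:key}
\norm{R}^2/\lambda+\tfrac12\norm{w}^2+D(x_1-x_K)\le M .
\end{equation}
In particular $\norm{R}\le\sqrt{M\lambda}\le1/4$. By continuity, $\norm{R}$ never reaches $1/2$ after $t_1$, so \eqref{eq:key} holds for all $t\ge t_1$.

\textbf{Collapse for $t\ge T$.} By \eqref{eq:Gamma} and \eqref{eq:key}, $2K\log(2\norm{H}_{op})\le\Gamma+M/2\le M$. Thus $2\norm{H}_{op}\le e^{D/8}$. By \eqref{eq:sK}, $(x_K+\delta)^D\ge s_K(A)^2\ge e^{-D/4}$, so $x_K+\delta\ge3/4$. For $t\ge T$ we have $\delta\le\frac14(\lambda/N)^{2/D}\le\frac14$, and hence $x_K\ge1/2$. Now \eqref{eq:key} gives
\[
\kappa(W_L)=\sqrt{x_1/x_K}\le\sqrt{1+2M/D}\le1+M/D .
\]
Next, \eqref{eq:spec} gives $\norm{(I-V_D^+V_D)V_{D-1:1}}_{op}\le\delta^{(D-1)/2}\le2^{1-D}\sqrt{\lambda/N}$. Also $x_1\le y+M/D\le4$. Therefore
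\[
\leak(\theta)\le2\cdot2^{1-D}\sqrt{\lambda/N}\cdot\sqrt N\norm{H}_{op}\le2^{1-D}e^{D/8}\sqrt\lambda\le\sqrt\lambda .
\]
This proves the claim for gradient flow.

\textbf{Gradient descent.} For $\zeta\ge0$, define the open set $\mathcal G$ and the compact set $\mathcal K_\zeta$ by
\begin{align*}
\mathcal G&=\big\{\rank W_L=K,\ \ \kappa(W_L)<1+2M/D,\ \ \max\{\norm{R},\leak\}<\sqrt{2M\lambda}\big\},\\
\mathcal K_\zeta&=\big\{\norm{R}\le\tfrac12,\ \ E\le KD+4M_1,\ \ \max\nolimits_j\norm{\Delta_j}_{op}\le\zeta\big\}.
\end{align*}
On $\mathcal K_0$, Lemma \ref{lem:balanced} gives $\leak=0$ and $\norm{R}^2/\lambda+2D\log\kappa(W_L)\le M$. So $\mathcal K_0\subset\mathcal G$, and by compactness $\mathcal K_\zeta\subset\mathcal G$ for some $\zeta>0$.

Along the flow, $D\log y\le\Psi$ and \eqref{eq:Psi} give $KDy\le KDe^{2M_1/(KD)}\le KD+3M_1$. As $\delta\to0$, there is $T'\ge T$ such that $E\le KD+\frac72M_1$ and $\delta\le\zeta/2$ from time $T'$ on. The GD iterates converge to the flow uniformly on $[0,T'+1]$ as $\eta\to0$. For small $\eta$, we therefore have $\theta_k\in\mathcal G$ for $T/\eta\le k\le k':=\lceil T'/\eta\rceil$, and $\theta_{k'}\in\mathcal K_\zeta$.

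It remains to show that, for small $\eta$, a GD step maps $\mathcal K_\zeta$ into itself. The bound on $E$ is preserved by Lemma \ref{lem:descent}. On $\mathcal K_\zeta\subset\mathcal G$ we have $\norm{R}^2<1/8$, so by compactness $\norm{R}\le1/2$ after a small enough step. Finally, let $g=\max_{\mathcal K_\zeta}\norm{\nabla C_0}$. If $\eta\lambda\le1$ and $\eta g^2\le\lambda\zeta$, Lemma \ref{lem:head}(a) bounds the new imbalances by $(1-\eta\lambda)\zeta+\eta^2g^2\le\zeta$. \qed

\section{Technical Results}\label{app:tech}

\begin{lemma}\label{lem:head}
Let $G_j=\nabla_{V_j}C_0$ and $\lambda>0$.
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item Along gradient flow, $\dot\Delta_j=-2\lambda\Delta_j$. In particular, stationary points are balanced. A GD step replaces $\Delta_j$ by $(1-\eta\lambda)^2\Delta_j+\eta^2(G_{j+1}^\top G_{j+1}-G_jG_j^\top)$.
\item If $\Delta_j=\cdots=\Delta_{i-1}=0$, then $V_j,\dots,V_i$ have the same non-zero singular values, and $V_{i:j}V_{i:j}^\top=(V_iV_i^\top)^{i-j+1}$.
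\end{enumerate}
\end{lemma}
\begin{proof}
We have $G_j=V_{D:j+1}^\top RH^\top V_{j-1:1}^\top$, so $G_jV_j^\top=V_{j+1}^\top G_{j+1}$. The terms linear in $G_j$ and $G_{j+1}$ therefore cancel in the evolution of $\Delta_j$, which gives (a). In (b), the first claim is immediate. The second follows by induction on $i$ from $V_i(V_{i-1}V_{i-1}^\top)^mV_i^\top=V_i(V_i^\top V_i)^mV_i^\top=(V_iV_i^\top)^{m+1}$.
\end{proof}

\begin{lemma}\label{lem:balanced}
If $\norm{R}\le1/2$, then $A$ and $W_L$ have rank $K$, and
\begin{equation}\label{eq:sK}
s_K(A)\ge\frac1{2\norm{H}_{op}},\qquad 2K\log s_K(A)\ge-\Gamma-\tfrac14\norm{w}^2 .
\end{equation}
If $\theta$ is also balanced, then $\leak(\theta)=0$, $\kappa(A)=\kappa(W_L)^D$, and
\[
\norm{\theta}^2=\norm{w}^2+D\sum_{i=1}^Ks_i(A)^{2/D}\ge KD+2D\log\kappa(W_L)-\Gamma .
\]
\end{lemma}
\begin{proof}
Since $s_K(Y)\ge1$, we have $1/2\le s_K(AH)\le s_K(A)\norm{H}_{op}$. Together with \eqref{eq:Gamma}, this gives \eqref{eq:sK}. Let $\theta$ be balanced. The columns of $Z_{L-1}$ lie in the range of $V_{D-1}$, which equals the range of $V_D^\top$. So $\leak(\theta)=0$. Lemma \ref{lem:head}(b) gives $AA^\top=(W_LW_L^\top)^D$ and the two identities. Finally, $e^x\ge1+x$ yields
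\[
D\sum_is_i(A)^{2/D}\ge KD+2\sum_i\log s_i(A)\ge KD+2\log\kappa(A)+2K\log s_K(A),
\]
and we apply \eqref{eq:sK}.
\end{proof}

\begin{lemma}\label{lem:descent}
Fix the architecture and $B>0$. There is $\eta_B>0$ such that, if $0<\lambda\le1$, $\eta\le\eta_B$ and $E(\theta_k)\le B$, then $C_\lambda(\theta_{k+1})\le C_\lambda(\theta_k)-\frac\eta2\norm{\nabla C_\lambda(\theta_k)}^2$.
\end{lemma}
\begin{proof}
On the ball of radius $\sqrt B+1$ around $0$, let $\beta$ bound both the norm and the Lipschitz constant of $\nabla C_\lambda$, for all $\lambda\le1$. Take $\eta_B=1/\beta$. Since $\norm{\theta_k}\le\sqrt B$, the step stays in this ball, and the usual descent inequality applies.
\end{proof}

\paragraph{Facts on o-minimal structures.} ``Definable'' refers to the structure in Assumption \ref{ass:tame}, with real parameters allowed. Facts (O1)--(O4) can be found in \citet{vdd}. Fact (O5) is due to \citet{kurdyka}; see \citet{attouch} for the version with concave $\varphi$.
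\begin{enumerate}[label=(O\arabic*),leftmargin=11mm]
\item Sets and maps obtained from definable ones by first-order formulas are definable. This includes compositions, derivatives and suprema. A definable subset of $\RR$ is a finite union of points and intervals.
\item \emph{Monotonicity.} For a definable real function on an open interval, one can remove finitely many points so that it is $C^1$ and monotone on each remaining interval. In particular, its one-sided limits exist in $[-\infty,\infty]$.
\item \emph{Choice.} If $S\subset\RR^m\times\RR^p$ is definable, there is a definable map $u$ on the projection of $S$ to $\RR^m$ such that $(x,u(x))\in S$ for all $x$ in that projection.
\item \emph{Cell decomposition.} Given finitely many definable subsets of $\RR^m$, there is a finite partition of $\RR^m$ into definable $C^1$ cells such that each given set is a union of cells. Cells are connected $C^1$ manifolds. Their projections form such a partition of $\RR^{m-1}$. Over each projected cell, they are the graphs of finitely many ordered definable $C^1$ functions and the bands between, above and below these graphs. A definable map on an open set is $C^1$ on a dense open subset.
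\item \emph{Kurdyka--{\L}ojasiewicz inequality.} Let $f$ be definable and $C^1$, with $f(x_*)=0$. There are $e>0$, a neighborhood of $x_*$, and a continuous concave $\varphi:[0,e)\to[0,\infty)$ with the following properties: $\varphi(0)=0$; $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,e)$; and $\varphi'(f(x))\norm{\nabla f(x)}\ge1$ for all $x$ in the neighborhood with $0<f(x)<e$.
\end{enumerate}

\end{document}
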